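# Sharp spectrally-normalized margin bounds under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin bound of Bartlett, Foster and Telgarsky certifies a network of margin-normalized spectral complexity $\kappa$ once the sample size exceeds roughly $\kappa^2\,\mathbb E\|x\|^2$. This paper determines, up to logarithmic factors, how far that requirement can be lowered when the input is a bounded signal plus Gaussian noise. For standard Gaussian inputs in $\mathbb R^d$ the answer is $\min\{d\kappa^2,\ d\kappa+\kappa^3\}$. The least $\kappa$ that fits $n$ random labels therefore passes through four regimes: $\sqrt{n/d}$, $n/d$, $n^{1/3}$, and $\sqrt{n/d}$ again. The improved bound covers deep multiclass networks with arbitrary fixed Lipschitz nonlinearities. The matching examples have two layers, and they are ordinary ReLU networks when $n\le d^{3/2}$.

## 1 Overview

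A network that has memorized random labels cannot generalize, so every valid complexity measure must be large on it. How large?

Bartlett, Foster and Telgarsky (2017), henceforth BFT, put their *spectral complexity* through this test, and one of their experiments swaps the images for Gaussian vectors. Write $\kappa$ for the spectral complexity divided by the margin. On standard Gaussian inputs their theorem is informative once $n\gg d\kappa^2$. Memorizing $n$ labels thus forces $\kappa$ to be at least about $\sqrt{n/d}$.

One might expect this to be the truth. For the total weight of a two-layer network, the distribution-free estimate is already attained on generic data (Bubeck et al., 2020). Spectral complexity behaves differently. It limits the number of directions in which the first layer is sensitive, and Gaussian noise in the other directions acts on the output almost like a constant. Exploiting this saves up to a factor $\sqrt d$ in sample size, and explicit networks show that no more can be saved.

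### 1.1 Contributions

- Theorem 1.1 is a margin bound that **(a)** uses the same spectral complexity as BFT, **(b)** allows any bounded signal, noise covariance and labelling rule, and **(c)** pays at most linearly in $\kappa$ for all but the leading noise directions.
- Theorem 1.2 is a matching lower bound. It holds for each covariance separately, under a mild condition on the top eigenvalues.

The networks are those of BFT. Fix nonlinearities $\sigma_1,\dots,\sigma_L$, where $\sigma_i$ is $\rho_i$-Lipschitz between Euclidean spaces and $\sigma_i(0)=0$. They need not act coordinatewise. Weights $\mathcal A=(A_1,\dots,A_L)$ define
$$F_{\mathcal A}(x)=\sigma_L(A_L\cdots\sigma_1(A_1x)\cdots)\in\mathbb R^k,$$
and $W\ge2$ bounds all dimensions. Let $\|A\|_\sigma$ and $\|A\|_F$ be the spectral and Frobenius norms, and let $\|A^\top\|_{2,1}$ be the sum of the Euclidean norms of the rows of $A$. With zero reference matrices, which is BFT's choice for AlexNet, the spectral complexity is
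$$R_{\mathcal A}=\Big(\prod_i\rho_i\|A_i\|_\sigma\Big)\Big(\sum_i\big(\|A_i^\top\|_{2,1}/\|A_i\|_\sigma\big)^{2/3}\Big)^{3/2}.$$
The margin is $\mathcal M(v,y)=v_y-\max_{j\ne y}v_j$. Let $\mathcal R(F)=\Pr[\mathcal M(F(x),y)\le0]$, and let $\widehat{\mathcal R}_\gamma(F)$ be the fraction of the $n$ i.i.d. training examples with margin below $\gamma$.

The inputs have the form
$$x=\mu+\Sigma^{1/2}g,\qquad \|\mu\|\le B,\qquad g\sim N(0,I_d)\text{ independent of }\mu. \tag{1.1}$$
The signal $\mu$ is an otherwise arbitrary random vector, and the label may depend on $(\mu,g)$ in any way. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and put $\beta=B+\sqrt{\lambda_1}$. For $\kappa>0$ set $t_j=\kappa\sqrt{\lambda_j}$, with $t_j=0$ for $j>d$. Define the *effective dimension*
$$D(\kappa)=\kappa^2B^2+\sum_j\min\{t_j,t_j^2\}+\sum_{j\le\kappa\beta}t_j^2. \tag{1.2}$$
The corresponding quantity in BFT's bound is $D_0(\kappa)=\kappa^2B^2+\sum_jt_j^2$. Throughout, $c$ and $C$ denote positive universal constants.

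**Theorem 1.1.** *Under (1.1), with probability at least $1-\delta$, all weights $\mathcal A$ and margins $\gamma$ with $\gamma,\|A_1\|_\sigma,\dots,\|A_L\|_\sigma\in[e^{-n},e^n]$ satisfy*
$$\mathcal R(F_{\mathcal A})\le\widehat{\mathcal R}_\gamma(F_{\mathcal A})+\sqrt{\widehat{\mathcal R}_\gamma(F_{\mathcal A})\,\Delta}+\Delta, \tag{1.3}$$
*where*
$$\Delta=C\ln^C(nWL)\,\frac{D(R_{\mathcal A}/\gamma)+L+\ln(1/\delta)}{n}.$$

For the converse, let $\kappa_n$ be the least $\kappa$ with $D(\kappa)\ge n$.

**Theorem 1.2.** *Let $n\ge2$, $B$ and $\Sigma$ be given. Suppose that $q=\lceil100\ln n\rceil\le d$ and that $\chi=\beta/(B+\sqrt{\lambda_q})$ has a positive denominator. There are a signal law obeying (1.1) and fixed nonlinearities $\sigma_1,\sigma_2$, with $W\le d+Cnq^2$, for which the following holds. For any binary labels independent of the inputs, with probability at least $1-C/n$, some two-layer network and margin satisfy*
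$$\widehat{\mathcal R}_\gamma(F_{\mathcal A})=0,\qquad R_{\mathcal A}/\gamma\le C\chi\,\kappa_n\ln^C(nd).$$
*If $B=0$, $\Sigma=I$ and $n\le d^{3/2}$, then $\sigma_1$ can be the ReLU and $\sigma_2$ the identity.*

The factor $\chi$ equals 1 for isotropic noise. It is at most 2 whenever $B\ge\sqrt{\lambda_1}$, and it is polylogarithmic for power-law spectra.

With uniformly random binary labels, every network has $\mathcal R\ge1/2$. Theorem 1.2 thus shows that no uniform margin bound in terms of $R_{\mathcal A}/\gamma$ stays informative beyond $\chi\kappa_n$, up to logarithms. Theorem 1.1 is informative up to $\kappa_n$, again up to logarithms, for all depths below $n/\mathrm{polylog}(nW)$.

## 2 Case studies via the effective dimension

Two properties of (1.2) will be used repeatedly:
$$t_1^2\le D(\kappa),\qquad aD(\kappa)\le D(a\kappa)\le3a^3D(\kappa)\quad(a\ge1). \tag{2.1}$$
The first follows by separating $t_1\le1$ from $t_1>1$. The second follows term by term, using that the $t_j$ are nonincreasing.

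**Pure noise.** For $B=0$ and $\Sigma=I$, one has $D(\kappa)\asymp\min\{d\kappa^2,d\kappa+\kappa^3\}$. The two theorems give the least normalized spectral complexity that fits random labels, up to logarithms.

| Sample size | Forced by BFT | True value | Attained with |
|---|---|---|---|
| $n\le d$ | $\sqrt{n/d}$ | $\sqrt{n/d}$ | ReLU |
| $d\le n\le d^{3/2}$ | $\sqrt{n/d}$ | $n/d$ | ReLU |
| $d^{3/2}\le n\le d^3$ | $\sqrt{n/d}$ | $n^{1/3}$ | fixed Lipschitz maps |
| $d^3\le n$ | $\sqrt{n/d}$ | $\sqrt{n/d}$ | fixed Lipschitz maps |

In the second row, spectral complexity must grow linearly with the sample size. Neither extra depth nor a specially designed nonlinearity improves there on one hidden ReLU layer by more than logarithms.

**The largest saving.** Always $D\le2D_0$ and $D_0\le C\sqrt d\,D$. For the latter, use the first sum in (1.2) when $t_1\le\sqrt d$ and the second sum otherwise. Pure noise at $\kappa=\sqrt d$ attains this ratio: $d^{3/2}$ examples replace $d^2$.

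**Signal in isotropic noise.** For $\Sigma=I$ and $B,\kappa\ge1$,
$$D(\kappa)\asymp d\kappa+\kappa^2B^2+\kappa^2\min\{d,\kappa B\}.$$
This covers mixtures of any number of unit-covariance Gaussians whose means have norm at most $B$.

**Decaying spectra.** Let $B=0$ and $\lambda_j=j^{-a}$. For fixed $a<1$, the saving at $\kappa=\sqrt d$ has order $d^{(1-a)/2}$. For $a\ge1$, (2.1) gives $D_0\le(1+\ln d)D$. On those distributions BFT's sample size is already optimal up to logarithms.

## 3 Analysis of the margin bound

This section outlines both proofs and then discusses earlier work. Complete proofs are in the appendix.

### 3.1 A bound for rare events

Let $\mathrm{kl}$ denote the relative entropy between Bernoulli distributions. The statistical tool is the PAC-Bayes inequality.

**Lemma 3.1** (Seeger, 2002)**.** *Fix a family of events and a prior $\pi$ on its index set. For a distribution $Q$ on that set, let $P_Q$ and $\widehat P_Q$ be the $Q$-averages of the true and empirical probabilities of the events. With probability at least $1-\delta$, all $Q$ satisfy*
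$$n\,\mathrm{kl}(\widehat P_Q\|P_Q)\le\mathrm{KL}(Q\|\pi)+\ln\frac{n+1}\delta.$$

It will be combined with the standard inequalities
$$\mathrm{kl}(a\|b)\ge a\ln\frac a{eb},\qquad b\le a+\sqrt{2a\,\mathrm{kl}(a\|b)}+2\,\mathrm{kl}(a\|b). \tag{3.1}$$
The first says that an event of probability $e^{-p}$ and description length $H$ contains only about $H/p$ training points, once $p\gg\ln n$.

### 3.2 Freezing the noise

Consider pure noise, with spectral norms, Lipschitz constants and margin all equal to 1. The proof has three steps.

**(I)** The first matrix has nuclear norm at most $\kappa$, so at most $p\kappa$ of its singular values exceed $1/p$. The other input directions cannot simply be deleted, since they may contribute a vector of length $\sqrt{\kappa/p}$. They can, however, be *frozen* at one typical Gaussian value. Doubling $p$ repeatedly gives a chain of frozen networks. Once $p$ exceeds a power of the logarithm, consecutive networks disagree noticeably with probability at most $e^{-p}$.

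**(II)** The weights may be tailored to the sample, so this agreement must be transferred to the training points. The network at level $p$ has description length about $pD(\kappa)$. By Lemma 3.1 it disagrees with its successor on only about $D(\kappa)$ training points. The cancellation of $p$ is the source of the improvement.

**(III)** The coarsest network has description length about $D(\kappa)$, and an ordinary margin argument applies to it.

Two lemmas support these steps. The first controls training points on which a data-dependent matrix is unusually large.

**Lemma 3.2.** *Let $g_1,\dots,g_n$ be i.i.d. $N(0,I_m)$. With probability at least $1-\delta$, every matrix $E$ with $m$ columns and every $t>0$ with $t^2\ge24\ln(2n)\|E\|_F^2$ satisfy*
$$\#\{i:\|Eg_i\|>t\}\le12\,\big(m+\ln(1/\delta)\big)\,\|E\|_F^2/t^2.$$

For the second, fix bounds $0<s_i\le b_i$. Call $\mathcal A$ *admissible* if $\|A_i\|_\sigma\le s_i$ and $\|A_i^\top\|_{2,1}\le b_i$ for all $i$. Define
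$$R=\Big(\prod_i\rho_is_i\Big)\Big(\sum_i(b_i/s_i)^{2/3}\Big)^{3/2},\qquad \Phi_{\mathcal A}(\mu,z)=\sigma_L(A_L\cdots\sigma_1(A_1\mu+z)\cdots).$$

**Lemma 3.3.** *Suppose all $s_i=\rho_i=1$. Let $p,r,\epsilon>0$, with $K=(rR/\epsilon)^2\ge1$. There is a prior $\pi$ on functions $\widehat\Phi$ such that each admissible $\mathcal A$ has a distribution $Q$ with*
$$\mathrm{KL}(Q\|\pi)\le K\ln(3KLW)+4(r/\epsilon)^2(R^2+pR^{4/3})$$
*and, whenever $\|\mu\|+\|z\|\le r$,*
$$Q\big[\|\widehat\Phi(\mu,z)-\Phi_{\mathcal A}(\mu,z)\|>2\epsilon\big]\le e^{-p}.$$

Here $p$ multiplies only $R^{4/3}$. This is needed for networks whose margin is much larger than their fluctuation under the noise.

The three steps yield the following theorem, from which Theorem 1.1 follows by a union bound.

**Theorem 3.4.** *Fix $(s_i,b_i)_{i\le L}$ and $\gamma$. Under (1.1), with probability at least $1-\delta$, every admissible network satisfies (1.3) with $\Delta=C\ln^C(nWL)\,(D(R/\gamma)+\ln(e/\delta))/n$.*

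### 3.3 Lower bounds

Each of the two sums in (1.2) corresponds to a way of storing labels. In both lemmas below, the binary labels are independent of the inputs. A network *fits at cost $\kappa$* if $\widehat{\mathcal R}_\gamma=0$ and $R_{\mathcal A}/\gamma\le\kappa$ for some $\gamma$.

The first construction stores labels in the directions of the first layer.

**Lemma 3.5.** *Let the inputs be $N(0,I_m)$ with $m\ge C\sqrt{n\ln n}$. With probability at least $1-C/n$, a bias-free two-layer ReLU network fits at cost $C\sqrt{\ln n}\,\max\{n/m,\sqrt{n/m}\}$.*

The second uses the length of a Gaussian vector to produce a large constant, which lets small weights in the next layer write a long codeword.

**Lemma 3.6.** *Let $q=\lceil100\ln n\rceil\le m\le d$, and let the inputs be $N(0,\Sigma)$ with $\lambda_1=\lambda_q=1$. There are fixed $\sigma_1,\sigma_2$ such that, with probability at least $1-C/n$, a two-layer network fits at cost*
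$$C\Big(m+q\sqrt{n/(\lambda_1+\dots+\lambda_m)}\Big).$$

For isotropic noise, balancing $m$ against $\sqrt{n/m}$ gives the exponent $1/3$.

### 3.4 Related work

BFT's own lower bound captures the product of spectral norms. Further factors were shown to be necessary by Golowich et al. (2018), Neyshabur et al. (2019) and Vardi et al. (2022), using specially chosen inputs. Recent upper bounds include the pointwise analysis of Li and Xu (2026), which leaves the $(2,1)$ setting open, and a size-independent bound under joint Frobenius and operator constraints (arXiv:2612.08890). I know of no earlier determination of the sample complexity of BFT's measure under a prescribed Gaussian law. For $\Sigma=0$, Theorem 1.1 is a relative-deviation form of their bound, and no novelty is claimed in that case.

The closest idea is the law of robustness of Bubeck and Sellke (2021), which weighs concentration of measure against a parameter count. Step (II) applies that principle at every scale, with norm-based description lengths. Controlling the effect of insensitive Gaussian directions is familiar from active subspaces (Constantine et al., 2014). Lemma 3.3 combines BFT's allocation of errors among layers with Gaussian weight perturbations, as used by Neyshabur et al. (2018).

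Lemma 3.5 is a variant of the memorization constructions of Daniely (2020) and Bubeck et al. (2020). In Lemma 3.6, the device of writing labels into the weights and reading them through a Lipschitz extension comes from Daniely and Granot (2024) and Magen and Shamir (2023).

## 4 Further observations and open problems

**Reference matrices.** BFT also allow $A_i-M_i$ inside the $(2,1)$ norms, for fixed matrices $M_i$. Theorem 1.1 fails in that generality. In the proof of Lemma 3.6, take $\Sigma=I$, $m=d$, $A_1=M_1=I$ and $M_2=0$. The first layer is then free, and the cost is $Cq(1+\sqrt{n/d})$. One identity reference therefore restores BFT's threshold for $n\ge d$.

**ReLU networks at large sample sizes.** For pure noise and $n>d^{3/2}$, the matching example uses nonlinearities that BFT permit but that are not coordinatewise. For ReLU networks with $d^{3/2}\le n\le cd^2/\ln d$, the results here only place the cost between $n^{1/3}$ and $n/d$. Which end is correct?

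**Rates.** Theorem 1.2 identifies the sample size at which a bound can become informative. It does not show that the subsequent decay in (1.3) is optimal, and the logarithms have not been optimized.

**Other noise.** Freezing uses the independence of orthogonal Gaussian projections. Does (1.2) remain valid for noise that is uniform on a cube?

## A Proofs

### A.1 Gaussian estimates and proof of Lemma 3.2

Three standard facts about standard Gaussian vectors and matrices are needed.

- **(G1)** If $\psi$ is $\Lambda$-Lipschitz, then $\Pr[\psi(g)-\mathbb E\psi(g)>t]\le e^{-t^2/(2\Lambda^2)}$.
- **(G2)** For an $a\times b$ matrix with $a\le b$, the largest singular value is at most $\sqrt b+\sqrt a+t$ and the smallest is at least $\sqrt b-\sqrt a-t$. Each statement fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(G3)** If $0\le a_j\le1$, then $\Pr[\sum_ja_jg_j^2\le\frac12\sum_ja_j]\le\exp(-\sum_ja_j/16)$ (Laurent and Massart, 2000, Lemma 1).

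*Proof of Lemma 3.2.* For nonempty $J\subseteq[n]$, let $G_J$ have rows $(g_i)_{i\in J}$. Apply (G2) with failure probability $\delta(2n)^{-|J|}$ and take a union bound. With probability at least $1-\delta$, all $J$ satisfy
$$\|G_J\|_\sigma^2\le6(m+\ln(1/\delta))+12|J|\ln(2n).$$
For $J=\{i:\|Eg_i\|>t\}$ this gives
$$|J|t^2\le\|E\|_F^2\|G_J\|_\sigma^2\le6(m+\ln(1/\delta))\|E\|_F^2+|J|t^2/2.\qquad\square$$

### A.2 Proof of Lemma 3.3

**Pruning.** Put $\epsilon_i=\epsilon(b_i/R)^{2/3}$, so that $\sum_i\epsilon_i=\epsilon$. Form $A_i'$ by zeroing the rows of $A_i$ with norm below $\epsilon_i^2/(r^2b_i)$. Then $\|A_i-A_i'\|_F\le\epsilon_i/r$ and $\|A_i'\|_\sigma\le1$. If $\|\mu\|+\|z\|\le r$, all hidden vectors of both networks have norm at most $r$. Summing the errors over layers gives $\|\Phi_{\mathcal A}(\mu,z)-\Phi_{\mathcal A'}(\mu,z)\|\le\epsilon$.

At most $\sum_ir^2b_i^2/\epsilon_i^2=K$ rows survive, and their norms lie in $[1/K,1]$. Round each of these norms up to a power of two, denoted $a$. The *pattern* of $\mathcal A$ lists the layer, position and value $a$ of each surviving row. There are at most $(3KLW)^K$ patterns.

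**Prior and posterior.** Let
$$Z=\sum_i\sqrt{b_i(b_i+p)},\qquad \nu_i=\frac{\epsilon^2}{4r^2Z}\sqrt{\frac{b_i}{b_i+p}}.$$
The prior picks a uniform pattern. It then draws each listed row of layer $i$ independently from $N(0,\nu_iaI)$ and sets the other rows to zero. The distribution $Q$ uses the pattern of $\mathcal A$ and shifts the means to the rows of $A_i'$. In both cases, $\widehat\Phi$ is the network with the sampled matrices $\widehat A_i$, with a projection onto the ball of radius $r$ inserted after every nonlinearity.

The pattern contributes at most $K\ln(3KLW)$ to the divergence. The Gaussians contribute at most $\sum_ib_i/(2\nu_i)=2r^2Z^2/\epsilon^2$. Since $b_i\ge1$,
$$Z\le\sum_ib_i+\sqrt p\sum_i\sqrt{b_i}\le R+\sqrt p\,R^{2/3}.$$
This proves the divergence bound.

**Accuracy.** Let $\xi$ be a centered Gaussian vector with independent coordinates of variances $v_l\le v$. For any vector $w$ and any $\omega>0$, Gaussian integration gives
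$$\mathbb E\exp\frac{\|w+\xi\|^2}{\omega+2v}=\prod_l\Big(1+\frac{2v_l}{\omega+2v-2v_l}\Big)^{1/2}\exp\frac{w_l^2}{\omega+2v-2v_l}\le\exp\frac{\|w\|^2+\sum_lv_l}{\omega}. \tag{A.1}$$
Let $e_i$ be the difference between the layer-$i$ outputs of $\widehat\Phi$ and $\Phi_{\mathcal A'}$, with $e_0=0$. The projection is 1-Lipschitz and fixes the hidden vectors of $\Phi_{\mathcal A'}$. Hence $\|e_i\|\le\|A_i'e_{i-1}+\xi_i\|$, where $\xi_i$ is $\widehat A_i-A_i'$ applied to a vector of norm at most $r$. Given the earlier layers, $\xi_i$ has independent centered Gaussian coordinates. Their variances are at most $r^2\nu_i$ and sum to at most $2r^2\nu_ib_i$.

Set $\omega_0=2r^2\sum_i\nu_i$ and $\omega_i=\omega_{i-1}+2r^2\nu_i$, so that $\omega_L=2\omega_0$. By (A.1),
$$\mathbb E\,e^{\|e_i\|^2/\omega_i}\le e^{2r^2\nu_ib_i/\omega_0}\;\mathbb E\,e^{\|e_{i-1}\|^2/\omega_{i-1}}.$$
Iterate and apply Markov's inequality. With probability at least $1-e^{-p}$,
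$$\|e_L\|^2\le4r^2\sum_i\nu_i(b_i+p)=\epsilon^2.$$
Adding the pruning error completes the proof. $\square$

### A.3 Proof of Theorem 3.4

**Normalization.** Put $c_0=\gamma/\prod_i\rho_is_i$ and $c_i=c_{i-1}\rho_is_i$. Replace $x$ by $x/c_0$, $A_i$ by $A_i/s_i$, and $\sigma_i$ by $z\mapsto\sigma_i(c_{i-1}s_iz)/c_i$. This divides the output by $\gamma$ and preserves the effective dimension. So assume $s_i=\rho_i=\gamma=1$, whence $\kappa=R$.

Rotating the inputs makes $\Sigma$ diagonal. Rows have norm at most 1, so assume $b_i\le W$, which gives $1\le R\le L^{3/2}W$. Write $D=D(R)$ and $\bar D=D+\ln(e/\delta)$. Assume $\bar D\le n$, as the claim is otherwise trivial. In particular $B,t_1\le\sqrt n$.

Let $\ell=\lceil C_0\ln(nWL)\rceil$ for a large constant $C_0$, and write $a\lesssim b$ for $a\le C\ell^Cb$. Set
$$\epsilon=\ell^{-2},\qquad\eta=\ell^{-4},\qquad p_h=2^h\ell^6\quad(0\le h\le\ell),\qquad\tau=\max\{1,1/\beta\}.$$
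Regard the sample as consisting of triples $(\mu,g,y)$. Lemmas 3.1 and 3.2 will be invoked at most $3\ell$ times in total, always for priors and coordinate blocks that depend on neither the sample nor the network. Give each invocation failure probability $\delta/(3\ell)$, and suppose that all succeed.

Call a set *negligible* if it has probability $\lesssim1/n$ and contains $\lesssim\bar D$ sample points. A union of polynomially many (in $\ell$) such sets is negligible.

**Blocks.** Round each $\max\{t_j,\eta/(2W)\}$ up to a power of two, and group the coordinates by the result. There are at most $\ell$ blocks. Block $\alpha$ has value $\theta_\alpha$ and size $m_\alpha$, and
$$\sum_\alpha m_\alpha\min\{\theta_\alpha,\theta_\alpha^2\}\lesssim\bar D. \tag{A.2}$$
Call a block *active* if $\theta_\alpha\ge\eta\sqrt R$. Its coordinates then satisfy $t_j\ge\theta_\alpha/2$, so $\theta_\alpha\le2t_1\le2R\beta$. Moreover
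$$\theta_\alpha^2\min\{m_\alpha,R\beta\}\le8D.$$
This follows from the last sum in (1.2) if $R\beta\ge1$, and from $t_1^2\le D$ otherwise. Consequently each active block obeys
$$m_\alpha+m_\alpha\theta_\alpha+\theta_\alpha^2+\theta_\alpha^2\min\{m_\alpha,\theta_\alpha\}\lesssim\bar D,\qquad\theta_\alpha^2\min\{m_\alpha,R\}\le8\tau D. \tag{A.3}$$
Define
$$V^2=R^{-2}\sum_{\alpha\text{ active}}\theta_\alpha^2\min\{m_\alpha,R\},\qquad r=B+2\ell^2V+1/R.$$
By (A.3), $R^2r^2\lesssim\tau\bar D$. If some block is active, then $2R\beta\ge\eta\sqrt R$, so $\tau\lesssim\sqrt R$. If none is active, then $V=0$. In either case $R^{4/3}r^2\lesssim\bar D$. With these $r$ and $\epsilon$, Lemma 3.3 therefore gives
$$\mathrm{KL}(Q\|\pi)\lesssim(\tau+p)\bar D. \tag{A.4}$$

**Step (I): pruning and freezing.** Fix an admissible network, and write $F=F_{\mathcal A}$ and $\Phi=\Phi_{\mathcal A}$. Let $T=A_1\Sigma^{1/2}$, so that $F(x)=\Phi(\mu,Tg)$. Note that $\Phi$ is 1-Lipschitz in each argument.

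The column block $T_\alpha$ has spectral norm at most $\theta_\alpha/R$. Its row norms sum to at most $\theta_\alpha$, which therefore also bounds its nuclear norm. Thus
$$\|T_\alpha\|_F^2\le\theta_\alpha^2\min\{m_\alpha,R\}/R^2.$$
Form $T'$ by zeroing every inactive block and, within each active block, the rows of norm below $\eta^2/\theta_\alpha$. This increases none of the norms just mentioned. Each $T'_\alpha$ has at most $\theta_\alpha^2/\eta^2$ nonzero rows, and
$$\|T'\|_F\le V,\qquad\|T_\alpha-T'_\alpha\|_F\le\min\{\eta,\theta_\alpha\}.$$
By (G1), Lemma 3.2 and (A.2), the set where $\|(T_\alpha-T'_\alpha)g_\alpha\|>\ell\eta$ is negligible. Summing over blocks shows that, outside a negligible set,
$$\|F(x)-\Phi(\mu,T'g)\|\le\epsilon. \tag{A.5}$$

For $h<\ell$, let $P_h$ be the block-diagonal orthogonal projection onto the right singular vectors of the matrices $T'_\alpha$ with singular value above $1/p_h$. Let $P_\ell=I$. These projections are nested, and
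$$\|T'(I-P_h)\|_\sigma\le\sqrt\ell/p_h,\qquad\operatorname{rank}\,(T'P_h)_\alpha\le\min\{m_\alpha,p_h\theta_\alpha\}. \tag{A.6}$$
The rank bound follows from the nuclear norm when $h<\ell$, and from $p_\ell\eta\ge W$ when $h=\ell$. For a vector $g'$, define
$$z_h(g)=T'P_hg+T'(I-P_h)g',\qquad f_h(\mu,g)=\Phi(\mu,z_h(g)).$$
In particular $f_\ell=\Phi(\mu,T'g)$.

Temporarily let $g'$ be an independent standard Gaussian. Condition on $\mu$, $P_hg$ and $(I-P_{h+1})g'$. Each coordinate of $f_{h+1}-f_h$ is then the difference of one $\sqrt\ell/p_h$-Lipschitz function evaluated at two independent standard Gaussians. By (G1),
$$\Pr[\|f_{h+1}-f_h\|_\infty>\epsilon]\le2W\exp\big(-\epsilon^2p_h^2/(4\ell)\big)\le e^{-2p_h}.$$
Also $\mathbb E\|T'(I-P_h)g'\|^2\le V^2$. Markov's inequality and a union bound provide one vector $g'$ such that, for all $h<\ell$,
$$\Pr_{\mu,g}[\|f_{h+1}-f_h\|_\infty>\epsilon]\le e^{-p_h},\qquad\|T'(I-P_h)g'\|\le\ell V. \tag{A.7}$$
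Fix this $g'$. It may depend on the network.

Call a point *regular* if $\|g\|\le e^\ell$ and $\|z_h(g)\|\le2\ell^2V$ for all $h$. The irregular points form a negligible set. To see this, apply (G1) and Lemma 3.2 to the identity on each block with threshold $e^\ell/\ell$. Then apply them to each active block of $T'P_h$ with threshold $\ell V$, using $m_\alpha\lesssim\bar D$.

**Step (II): agreement on the sample.** The affine map $z_h$ can be recorded as follows. List the nonzero rows of each $T'_\alpha$. On those rows, factor $(T'P_h)_\alpha$ through its rank by the singular value decomposition. The constant term of $z_h$ is supported on the listed rows. All entries of these factors and of the constant term have magnitude at most $e^\ell$. Round them to multiples of $e^{-10\ell}$.

The resulting map $\widehat z_h$ satisfies $\|\widehat z_h(g)-z_h(g)\|\le\epsilon/R$ whenever $\|g\|\le e^\ell$. It belongs to a finite family $\mathcal Z_h$ that does not depend on the network. By (A.3) and (A.6),
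$$\ln|\mathcal Z_h|\lesssim\sum_{\alpha\text{ active}}\Big(\theta_\alpha^2+\min\{m_\alpha,p_h\theta_\alpha\}(m_\alpha+\theta_\alpha^2)\Big)\lesssim p_h\bar D. \tag{A.8}$$

*Claim: for every $h<\ell$, the set $\{\|f_{h+1}-f_h\|_\infty>13\epsilon\}$ is negligible.*

Its probability is controlled by (A.7), so it remains to count sample points. If $T'P_{h+1}=0$, the set is empty. Otherwise $\tau\lesssim p_h$. Indeed, for $h+1<\ell$ some singular value exceeds $1/p_{h+1}$, whence $\beta>1/p_{h+1}$. For $h+1=\ell$ some block is active, whence $\tau\lesssim\sqrt R\le p_h$.

To each triple $(\widehat z,\widehat z',\widehat\Phi)$ associate the event
$$\|g\|\le e^\ell,\qquad\|\mu\|+\max\{\|\widehat z(g)\|,\|\widehat z'(g)\|\}\le r,\qquad\|\widehat\Phi(\mu,\widehat z(g))-\widehat\Phi(\mu,\widehat z'(g))\|_\infty>7\epsilon.$$
As prior, take the product of the uniform law on $\mathcal Z_h\times\mathcal Z_{h+1}$ and the prior of Lemma 3.3 with $p=p_h$. As posterior, take the point mass at $(\widehat z_h,\widehat z_{h+1})$ times the distribution $Q$ of that lemma. By (A.4) and (A.8), the divergence is $\lesssim p_h\bar D$.

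At a point meeting the first two conditions, the two randomized outputs lie within $3\epsilon$ of $f_h$ and $f_{h+1}$ respectively, except with posterior probability $2e^{-p_h}$. Together with (A.7), this gives $P_Q\le3e^{-p_h}$.

Suppose the set in the claim contains $J\ge1$ regular sample points. Regular points meet the first two conditions, so each of these $J$ points lies in the event with posterior probability at least $1/2$. Thus $\widehat P_Q\ge J/(2n)$. By Lemma 3.1 and (3.1),
$$\frac J2\big(p_h-\ln(6en)\big)\le n\,\mathrm{kl}(\widehat P_Q\|P_Q)\lesssim p_h\bar D.$$
Hence $J\lesssim\bar D$, which proves the claim.

Summing over $h$ and using (A.5) shows that, outside a negligible set, every point is regular and satisfies
$$\|F(x)-f_0(\mu,g)\|_\infty\le(13\ell+1)\epsilon. \tag{A.9}$$

**Step (III): the coarsest network.** If $\beta\ge1/p_0$, let $\widehat f=\widehat\Phi(\mu,\widehat z_0(g))$, with $\widehat\Phi$ drawn from the posterior of Lemma 3.3 for $p=p_0$. Consider the events $\{\mathcal M(\widehat f,y)\le1/2\}$, with a product prior as above. Since $\tau\le p_0=\ell^6$, the divergence is $\lesssim\bar D$.

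If $\beta<1/p_0$, then $P_0=0$ and $B\le\epsilon$. So $f_0$ is within $\epsilon$ of the constant vector $\widehat f=\Phi(0,T'g')$. The event $\{\mathcal M(\widehat f,y)\le1/2\}$ depends only on $y$ and excludes at most one label. A uniform prior on these $k+1$ events again gives divergence $\lesssim\bar D$.

In both cases, each point outside the negligible set satisfies
$$\|F-\widehat f\|_\infty\le(13\ell+4)\epsilon<1/4$$
with posterior probability at least $1-1/n$. The two margins then differ by less than $1/2$. Hence, for some $\Delta_0\lesssim\bar D/n$,
$$\mathcal R(F)\le P_Q+\Delta_0,\qquad\widehat P_Q\le\widehat{\mathcal R}_1(F)+\Delta_0,\qquad\mathrm{kl}(\widehat P_Q\|P_Q)\le\Delta_0,$$
where the last inequality is Lemma 3.1. The second inequality in (3.1) now gives (1.3). $\square$

### A.4 Proof of Theorem 1.1

Round $\|A_i\|_\sigma$ up to a power $s_i$ of $1+1/L$. Round $\|A_i^\top\|_{2,1}/\|A_i\|_\sigma\in[1,W]$ up to a power of two, and take the result as $b_i/s_i$. Round $\gamma$ down to a power of two.

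These operations increase $R_{\mathcal A}/\gamma$ by a factor of at most $4e$, so by (2.1) they increase $D$ by at most a constant factor. They do not increase the empirical margin error. The logarithm of the number of possible rounded tuples is $O(L\ln(nWL))$. Apply Theorem 3.4 to each tuple and take a union bound. $\square$

### A.5 Proofs of the lower bounds

Condition on the labels, and write them as $y_i\in\{\pm1\}$. A scalar function $f$ is identified with the two-class output $(f,0)$, whose margin is $yf$. Assume $n$ exceeds a large constant, since the probability statements are otherwise empty.

*Proof of Lemma 3.5.* A two-layer ReLU network with output weights $a$ satisfies
$$R_{\mathcal A}\le2^{3/2}\|a\|\,\|A_1^\top\|_{2,1}. \tag{A.10}$$
Suppose first that $m\ge4n$. By (G2), the data matrix has least singular value at least $\sqrt m/4$ with probability at least $1-e^{-m/32}$. Then some $v$ with $\|v\|\le4\sqrt{n/m}$ has $\langle v,x_i\rangle=y_i$ for all $i$. This linear function is a difference of two ReLUs, and (A.10) gives the claim.

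Now let $m<4n$. Put $m'=\lfloor m/2\rfloor$ and $J=\lceil C_1(n/m')\ln n\rceil$, for a large constant $C_1$. The hypothesis on $m$ ensures $J\le m'$. From each input take $J$ coordinates $\xi_1,\dots,\xi_J$ and a disjoint block $u\in\mathbb R^{m'}$. Define
$$v_l=\frac1{\sqrt{nm'}}\sum_iy_i\operatorname{sign}(\xi_{il})\,u_i,\qquad f(x)=\frac12\sum_{l\le J}\Big(|\xi_l+\langle v_l,u\rangle|-|\xi_l-\langle v_l,u\rangle|\Big).$$
This is a ReLU network with $4J$ hidden units and output weights $\pm1/2$. Each $v_l$ has law $N(0,I/m')$, so with probability at least $1-C/n$ all of them have norm at most 2. Then $R_{\mathcal A}\le CJ^{3/2}$ by (A.10).

By (G1)–(G3), with probability at least $1-C/n$, every $\|u_i\|^2$ lies in $[m'/2,2m']$ and the matrix with rows $u_i$ has spectral norm at most $4\sqrt n$. Condition on such $u_1,\dots,u_n$. Writing $\operatorname{clip}_b$ for projection onto $[-b,b]$,
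$$y_if(x_i)=\sum_{l\le J}\operatorname{clip}_{|\xi_{il}|}(a_i+Z_{il}),\qquad a_i=\frac{\|u_i\|^2}{\sqrt{nm'}}\in\Big[\tfrac12\sqrt{m'/n},\,3\Big].$$
Here $Z_{il}$ is a sum of the numbers $\langle u_i,u_{i'}\rangle/\sqrt{nm'}$, over $i'\ne i$, with independent uniform signs. It is symmetric, is independent of $|\xi_{il}|$, and has variance at most 32.

By symmetry, $\operatorname{clip}_{|\xi_{il}|}(Z_{il})$ has mean zero. Adding $a_i$ to its argument never decreases it. On the event $\{|Z_{il}|\le8,\ |\xi_{il}|\ge11\}$, which has probability at least $c$, it increases it by exactly $a_i$. So each summand has mean at least $ca_i$.

The summands are independent over $l$. They are bounded in magnitude by $|\xi_{il}|$, hence uniformly subgaussian. Therefore
$$\Pr[y_if(x_i)<cJa_i/2]\le e^{-c'Ja_i^2}\le n^{-2}$$
for a universal $c'>0$ and large enough $C_1$. After a union bound, all margins are at least $\gamma=cJ\sqrt{m'/n}/4$. Thus $R_{\mathcal A}/\gamma\le C\sqrt{Jn/m'}\le C(n/m)\sqrt{\ln n}$. $\square$

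*Proof of Lemma 3.6.* Let $A_1$ extract the top $m$ eigen-coordinates $z$, so that $\|A_1\|_\sigma=1$ and $\|A_1^\top\|_{2,1}=m$. Let $u$ consist of the first $q$ of these coordinates. Put $r^2=\frac12\sum_{j\le m}\lambda_j\ge4$, and define the $\sqrt2$-Lipschitz map
$$\sigma_1(z)=(u,\min\{\|z\|,r\}).$$
By (G1) and (G3), with probability at least $1-C/n$, all $i\ne i'$ satisfy
$$\|z_i\|\ge r,\qquad\|u_i\|\le2\sqrt q,\qquad\|u_i-u_{i'}\|\ge3. \tag{A.11}$$

Fix a $1/2$-net of the ball of radius $2\sqrt q$ in $\mathbb R^q$, with at most $(9\sqrt q)^q$ points. A *table* $\omega$ is a list of $n$ signed net points $(w_i,y_i)$ whose positions are pairwise at least 2 apart. There are at most $e^{Cnq^2}$ tables.

Greedy packing gives $e^{n'/8}$ binary words of length $n'$ at pairwise Hamming distance at least $n'/4$. So for some $n'\le Cnq^2$, the tables can be assigned vectors $v_\omega\in\{\pm2/\sqrt{n'}\}^{n'}$ at pairwise Euclidean distance at least 2.

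Define $\sigma_2(w_i,v_\omega)=y_i$ for every entry of every table, and $\sigma_2(0)=0$. These arguments are pairwise at least 2 apart, so the assignment is 1-Lipschitz. Extend it to a 1-Lipschitz function on $\mathbb R^{q+n'}$ by McShane's theorem. Neither nonlinearity depends on the sample.

Given a sample obeying (A.11), round each $u_i$ to the net and attach its label. The result is a table $\omega$. Let $A_2$ be block diagonal, with blocks $I_q$ and the column $v_\omega/r$. Then
$$\|A_2\|_\sigma=1,\qquad\|A_2^\top\|_{2,1}=q+2\sqrt{n'}/r,\qquad A_2\sigma_1(A_1x_i)=(u_i,v_\omega).$$
Since $\|u_i-w_i\|\le1/2$, every margin is at least $1/2$. Finally, $R_{\mathcal A}\le C(m+q+\sqrt{n'}/r)$. $\square$

*Proof of Theorem 1.2.* The spectral complexity is nondecreasing in each matrix norm that defines it. Hence precomposing with a linear map of spectral norm $a$ multiplies it by at most $a$.

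Let $\mu$ be a centered Gaussian with variance $B^2/(4q)$ in each of the top $q$ eigen-directions of $\Sigma$, reset to zero if its norm exceeds $B$. By (G1), with probability at least $1-1/n$ no reset occurs in the sample. It therefore suffices to treat the Gaussian inputs obtained without resets.

Put $b^2=\lambda_q+B^2/(4q)$. A contraction maps these inputs to a centered Gaussian with spectrum $b^2,\dots,b^2,\lambda_{q+1},\dots,\lambda_d$. Let $D'$ be its effective dimension, with no signal. For $\kappa'=4\sqrt q\,\chi\kappa_n$ one has $\kappa'b\ge\kappa_n\beta$. So the two sums in $D'(\kappa')$ dominate those in $D(\kappa_n)$, while $\kappa_n^2B^2\le(\kappa'b)^2\le D'(\kappa')$. It follows from (2.1) that $D'(2\kappa')\ge n$.

After rescaling by $b$, the task is the following. Given $B=0$, $\lambda_1=\lambda_q=1$ and $D(\kappa)\ge n$, fit at cost $C\kappa\ln^C(nd)$.

If $\sum_{j\le\kappa}t_j^2\ge n/2$, then $\kappa\ge1$. Lemma 3.6 with $m=\max\{q,\min\{d,\lfloor\kappa\rfloor\}\}$ gives cost $Cq\kappa$.

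Otherwise $\sum_j\min\{t_j,t_j^2\}\ge n/2$. With $H=1+\ln d$, some index $m$ then satisfies
$$m\min\{t_m,t_m^2\}\ge n/(2H).$$
If $m\ge C\sqrt{n\ln n}$, whiten the top $m$ coordinates by a map of spectral norm $\kappa/t_m$ and apply Lemma 3.5. The cost is at most $CH\kappa\sqrt{\ln n}$. If $m$ is smaller, then $\kappa\ge t_m\ge c\sqrt n/(H\sqrt{\ln n})$. Lemma 3.6, applied to the top $q$ coordinates, gives cost $C(q+\sqrt{qn})$, which again suffices. The choice among these cases does not depend on the sample.

Finally, if $B=0$, $\Sigma=I$ and $n\le d^{3/2}$, then $\kappa_n\asymp\max\{n/d,\sqrt{n/d}\}$. Lemma 3.5 with $m=d$ gives the assertion about ReLU networks. $\square$
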